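\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp bounds for the value of inside information\\
on the terminal price under running costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study an insider who trades driftless Brownian prices and pays a
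convex running cost on the position. For the quadratic cost used by Le\'on, Peralta
and Rodr\'iguez, the value of a finite-valued signal is a multiple of its mutual
information with the prices. We obtain sharp bounds for other costs from a
rearrangement inequality for the information drift. Among the binary signals on the
terminal price whose likelihood has a given distribution, the monotone one is the
least valuable if the marginal cost is concave, and the most valuable if it is
convex. With two or more assets, each condition is also necessary for its comparison
to hold at all horizons. As an application, let the signal be any non-constant,
finite-valued function of finitely many prices observed up to the horizon. Then its
information drift is not in $L^3$. For the cost $|u|^p$, its value is infinite if
$1<p\le 3/2$, and there is no square-integrable optimal control if $1<p\le 5/3$,
although the prices remain semimartingales. The three exponents are sharp, and an
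example shows that a signal depending on the whole path can avoid these obstructions.
\end{abstract}

\small
\tableofcontents
\normalsize

\section{Introduction}

The use of enlarged filtrations in portfolio optimization goes back to Pikovsky and
Karatzas \cite{PK}. Their insider knows a random variable $L$ at time zero. Under
suitable conditions, the Brownian motion $B$ that drives the prices acquires a drift
$\alpha$ in the enlarged filtration, called the information drift. The additional
logarithmic utility of the insider is $\frac12\E\int_0^T|\alpha_t|^2dt$. This
quantity was identified with an entropy by Amendinger et al.\ \cite{AIS} and with a
mutual information by Ankirchner et al.\ \cite{ADI}. For other utilities see Chau et
al.\ \cite{CCF}, and for binary signals see D'Auria and Salmer\'on \cite{DS}. In the
opposite direction, Biagini and {\O}ksendal \cite{BO} and Ankirchner and Imkeller
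\cite{AI} deduce the semimartingale property from the existence of an optimal
portfolio and from finite utility, respectively.

Le\'on, Peralta and Rodr\'iguez \cite{LPR} consider an insider who maximizes expected
wealth minus a quadratic running cost. They prove a verification theorem for controls
with moments of all orders \cite[Definition 3.1 and Theorem 3.2]{LPR}. They also show
that a square-integrable optimal control can exist only if $B$ is a semimartingale
for the insider \cite[Theorem 4.5]{LPR}. The way back, from the semimartingale
property to an optimal control, depends on the integrability of $\alpha$. The signal
for which they check this integrability is a Wiener integral that extends beyond the
horizon, so it is a noisy observation of the market. One is led to ask how small the
drift of a signal can be, in particular of a signal without noise, and what happens
when the cost is not quadratic. Entropy does not answer these questions, because it
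only determines the second moment of $\alpha$.

Our first goal is a sharp bound for $\E\int_0^T\Psi(|\alpha_t|)dt$, where $\Psi$ is
the convex conjugate of the cost. We work with zero interest rate, zero excess return
and unit volatility, where this expression is the value of the signal. We consider
finite-valued signals whose likelihoods are functions of $B_T$, and we replace each
likelihood by its monotone Gaussian rearrangement. Theorem \ref{thm:main} shows that
this cannot increase the expression when the marginal cost is concave, and cannot
decrease it when the marginal cost is convex. For instance, among all events
$\{B_T\in C\}$ of a given probability, half-spaces minimize
$\E\int_0^T|\alpha_t|^qdt$ for $q\ge2$ and maximize it for $1<q\le2$.

Our second goal is to show that the hypotheses on the cost are the right ones. In
dimension $d\ge2$, the comparison holds for all binary signals on $B_T$ and all
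horizons only if the marginal cost is concave, or convex for the reverse inequality
(Theorem \ref{thm:conv}).

The lower bound puts a limit on any extension of the results of \cite{LPR}. Let $L$
be a non-constant, finite-valued function of finitely many prices up to time $T$. We
find that $\alpha\in L^2\setminus L^3$. Hence, even for the quadratic cost, there is
no optimal control in the admissible class of the verification theorem. For the cost
$|u|^p$ with $1<p\le3/2$, every such signal has infinite value.

Two cases of the rearrangement inequality are known. For $\Psi(x)=x^2$ it is an
equality, by F\"ollmer's entropy formula (see Lehec \cite{Le}). The limiting case
$\Psi(x)=x$ follows from the optimality of the Bass martingale, proved by
Backhoff-Veraguas et al.\ \cite{BBHK}. For other powers, the closest work we know is
that of Backhoff-Veraguas and Zhang \cite{BZ}, who optimize
$\E\int_0^1|\sigma_t|^qdt$ over all martingales with volatility $\sigma$ that end in
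$\{0,1\}$. Their optimizer changes with $q$. Here the martingales come from functions
of $B_T$, and a single one, the Bass martingale, is extremal for two whole cones of
costs. The upper bound is also reminiscent of Talenti's gradient comparison for
elliptic equations \cite{Ta}.

The geometric input of our proof is Borell's noise stability theorem \cite{Bo}.
Reading that theorem as a comparison between two martingales is the point of view of
Eldan \cite{El}. We combine it with a verification argument of the kind used in
martingale transport (see Huesmann and Trevisan \cite{HT}). The new step is that the
residual in the Hamilton--Jacobi--Bellman equation, which does not vanish, is a convex
function of the posterior probability when $\Psi'''\ge0$. The result does not follow
by applying the Gaussian P\'olya--Szeg\H{o} inequality of Ehrhard \cite{Eh} at each
time. In fact, the lower bound is false at fixed times (Remark \ref{rmk:fixed}).

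Section \ref{sec:problem} describes the model and reduces the control problem to an
energy. The rearrangement theorem is proved in Section \ref{sec:main} and its converse
in Section \ref{sec:conv}. Section \ref{sec:app} treats signals without noise and ends
with two examples.

\section{Statement of the problem for a convex running cost}\label{sec:problem}

Let $B=(B^{(1)},\dots,B^{(d)})$ be a Brownian motion on $[0,T]$, with augmented
filtration $\mathbf F=\{\mathcal F_t\}$. The probability space is complete and also
carries a uniform random variable independent of $B$. A signal is a random variable
$L$, and the filtration $\mathbf G$ of the insider is
$\mathcal G_t=\bigcap_{s>t}(\mathcal F_{s\wedge T}\vee\sigma(L))$. Holding the
position $u\in\R^d$ costs $\Phi(|u|)$ per unit of time. We always assume the
following.

\begin{itemize}
\item[($\mathbf H$)] $\Phi(x)=\int_0^x\phi(z)dz$, where the marginal cost $\phi$ is a
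continuous and strictly increasing map of $[0,\infty)$ onto itself.
\end{itemize}

We write $\psi=\phi^{-1}$ and
$\Psi(x)=\int_0^x\psi(z)dz=\sup_{y\ge0}(xy-\Phi(y))$. Let $\mathcal A_0$ be the set
of controls $u=\sum_i\xi_i\1_{(t_i,t_{i+1}]}$, with finitely many deterministic times
$t_i$ and bounded $\mathcal G_{t_i}$-measurable vectors $\xi_i$. The gain of a
control and the value of the signal are
\begin{equation}\label{eq:value}
\mathcal J(u)=\E\left(\int_0^Tu_t\cdot dB_t-\int_0^T\Phi(|u_t|)dt\right),
\qquad V(L)=\sup_{u\in\mathcal A_0}\mathcal J(u).
\end{equation}
The stochastic integral is a Riemann sum, and agrees with the forward integral of
Russo and Vallois \cite{RV}. Thus $V(L)$ is defined for every $L$ and is monotone in
$\sigma(L)$. For $d=1$ and quadratic $\Phi$, the functional $-\mathcal J$ is that of
\cite[Section 4]{LPR} with $r=\tilde r=0$, $\sigma=1$ and zero initial wealth.

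Suppose that $L$ takes finitely many values, and write
$M^\ell_t=P(L=\ell\mid\mathcal F_t)=M_0^\ell+\int_0^t\theta^\ell_s\cdot dB_s$. By
Jacod's theorem \cite{Ja}, $B-\int_0^\cdot\alpha_tdt$ is a $\mathbf G$-Brownian
motion on $[0,T]$, where $\alpha=\theta^\ell/M^\ell$ on $\{L=\ell\}$. Conditioning on
$\mathcal F_t$ gives, for every Borel $F\ge0$,
\begin{equation}\label{eq:split}
\E\int_0^TF(|\alpha_t|)dt
=\sum_\ell\E\int_0^T\1_{\{M_t^\ell>0\}}M_t^\ell\,
F\!\left(\frac{|\theta_t^\ell|}{M_t^\ell}\right)dt .
\end{equation}
Any bounded nonnegative martingale $M=M_0+\int_0^\cdot\theta_t\cdot dB_t$ satisfies
the entropy formula
\begin{equation}\label{eq:entropy}
\E\int_0^T\1_{\{M_t>0\}}\frac{|\theta_t|^2}{M_t}dt
=2\,\E(M_T\log M_T)-2M_0\log M_0 .
\end{equation}
To see this, apply It\^o's formula to $(M+\eps)\log(M+\eps)$ and let
$\eps\downarrow0$. In particular, $\alpha\in L^2$. Here and below, $L^q$ stands for
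$L^q([0,T]\times\Omega)$. The gain $\mathcal J(u)\in[-\infty,\infty)$ is then defined,
with an It\^o integral, on the class $\mathcal A_2$ of $\mathbf G$-progressively
measurable controls in $L^2$.

\begin{prop}\label{prop:value}
Let $L$ take finitely many values and let
$\mathcal A_0\subset\mathcal A\subset\mathcal A_2$. Then
\begin{equation}\label{eq:V}
\sup_{u\in\mathcal A}\mathcal J(u)=V(L)=\E\int_0^T\Psi(|\alpha_t|)dt .
\end{equation}
A control $u\in\mathcal A$ is optimal if and only if it agrees a.e.\ with
$\hat u=\psi(|\alpha|)\alpha/|\alpha|$, where $\hat u=0$ on $\{\alpha=0\}$.
\end{prop}

\begin{proof}
For $u\in\mathcal A_2$ we have
$\mathcal J(u)=\E\int_0^T(u_t\cdot\alpha_t-\Phi(|u_t|))dt<\infty$. The integrand is
at most $\Psi(|\alpha_t|)$, with equality exactly when $u_t=\hat u_t$. The gains of
the bounded controls $\hat u\1_{\{|\alpha|\le n\}}$ increase to the right-hand side of
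\eqref{eq:V}. Each of these controls is an a.e.\ limit of a uniformly bounded sequence
in $\mathcal A_0$. Both assertions follow.
\end{proof}

\begin{defi}
A finite-valued signal $L$ is \emph{terminal} if
$P(L=\ell\mid\mathcal F_T)=f_\ell(B_T)$ for Borel functions $f_\ell:\R^d\to[0,1]$,
called its likelihoods. It is \emph{binary} if its values are $0$ and $1$.
\end{defi}

Let $f:\R^d\to[0,\infty)$ be Borel, with at most exponential growth and not a.e.\
zero. For $t<T$ put
\[
U(t,x)=\E f(x+B_{T-t}),\qquad M_t=U(t,B_t),\qquad
A_t=\frac{|\nabla U(t,B_t)|}{U(t,B_t)},
\]
and let $M_T=f(B_T)$. For a continuous function $F\ge0$, we define the energy
\begin{equation}\label{eq:energy}
\En_F(f)=\E\int_0^TM_t\,F(A_t)\,dt,
\end{equation}
with $\En_F(0)=0$. By \eqref{eq:split} and \eqref{eq:V}, a terminal signal has value
\begin{equation}\label{eq:sum}
V(L)=\sum_\ell\En_\Psi(f_\ell).
\end{equation}

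The \emph{rearrangement} of $f$ is the a.e.\ unique nondecreasing function
$f^*:\R\to[0,\infty)$ such that $f^*(B_T^{(1)})$ and $f(B_T)$ have the same law. We
also regard it as a function of the first coordinate of $\R^d$. For example, the
rearrangement of an indicator is the indicator of a half-space.

Finally, Brownian scaling gives
\begin{equation}\label{eq:scaling}
\En_F(f)\ \text{at horizon $T$}\quad=\quad
T\,\En_{F(\cdot/\sqrt T)}\big(f(\sqrt T\,\cdot)\big)\ \text{at horizon $1$}.
\end{equation}
This change of scale commutes with rearrangement.

\section{The rearrangement theorem for the information drift}\label{sec:main}

We use the following theorem of Borell \cite{Bo} (see also Mossel and Neeman
\cite{MN}). Let $X$ and $Y$ be jointly Gaussian standard vectors in $\R^d$ with
$\E(X_iY_j)=\rho\delta_{ij}$, where $0<\rho<1$. If $C,D$ are Borel sets, and
$c,c'\in[-\infty,\infty]$ satisfy $P(X_1>c)=P(X\in C)$ and $P(Y_1>c')=P(Y\in D)$, then
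\begin{equation}\label{eq:borell}
P(X\in C,\ Y\in D)\le P(X_1>c,\ Y_1>c').
\end{equation}
The next lemma is a well-known equivalent form. We denote by $M^*$ the martingale
associated with $f^*$.

\begin{lemma}\label{lem:cx}
Let $f\ge0$ be bounded and $0<t<T$. Then $\E\Gamma(M_t)\le\E\Gamma(M_t^*)$ for every
convex function $\Gamma:\R\to\R$.
\end{lemma}

\begin{proof}
Take $T=1$, $X=B_t/\sqrt t$ and $Y=B_1$. Given $k\in\R$, write
$\{M_t>k\}=\{X\in C\}$. We apply \eqref{eq:borell} to $D=\{f>z\}$ and integrate over
$z>0$ to get
\[
\E(M_t-k)_+=\E\big((f(Y)-k)\1_C(X)\big)
\le\E\big((f^*(Y_1)-k)\1_{\{X_1>c\}}\big)\le\E(M_t^*-k)_+ .
\]
Since $M_t$ and $M_t^*$ are bounded and have the same mean, this proves the lemma.
\end{proof}

We can now state the main result. In it, $\psi$ need not be strictly increasing or
onto.

\begin{theorem}\label{thm:main}
Let $\psi$ be continuous and nondecreasing on $[0,\infty)$, with $\psi(0)=0$, and let
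$\Psi(x)=\int_0^x\psi(z)dz$. Let $d\ge1$ and let $f:\R^d\to[0,\infty)$ be bounded and
Borel.
\begin{description}
\item[a)] If $\psi$ is convex, then $\En_\Psi(f)\ge\En_\Psi(f^*)$.
\item[b)] If $\psi$ is concave, then $\En_\Psi(f)\le\En_\Psi(f^*)$.
\item[c)] Suppose that $\psi$ is strictly convex or strictly concave, and that
$\En_\Psi(f^*)<\infty$. Then equality holds if and only if $f(x)=f^*(e\cdot x)$ a.e.,
for some unit vector $e$.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{eq:scaling} we may take $T=1$. We may also assume that $f$ is not a.e.\
constant. Put
\[
g=f^*,\qquad I=(\inf g,\sup g),\qquad v(t,y)=\E g(y+B^{(1)}_{1-t}).
\]
For $t<1$ we have $M_t\in I$ and $v_y>0$, and $v(t,\cdot)$ maps $\R$ onto $I$. Hence
we can define smooth positive functions $s$ and $a$ on $[0,1)\times I$ by
\[
s(t,v(t,y))=v_y(t,y),\qquad a(t,m)=\frac{s(t,m)}{m}.
\]
Both $v$ and $v_y$ are annihilated by $\partial_t+\frac12\partial_{yy}$. Applying this
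operator to the definition of $s$ gives
\begin{equation}\label{eq:s}
s_t+\tfrac12s^2s_{mm}=0 .
\end{equation}
For $x\ge0$ and $a>0$, let
\begin{equation}\label{eq:R}
R_\Psi(x,a)=\Psi(x)-\Psi(a)-\frac{\Psi'(a)}{2a}(x^2-a^2)
=\int_a^xz\left(\frac{\psi(z)}z-\frac{\psi(a)}a\right)dz .
\end{equation}
This is nonnegative if $\psi$ is convex, and nonpositive if $\psi$ is concave. In the
strict cases it vanishes only at $x=a$. Set
\[
\Rem_\Psi(f)=\E\int_0^1M_t\,\big|R_\Psi(A_t,a(t,M_t))\big|\,dt .
\]
By the definition of $a$, we have $\Rem_\Psi(g)=0$. We shall prove the stronger
inequalities
\begin{align}
\En_\Psi(f)&\ge\En_\Psi(g)+\Rem_\Psi(f),&&\text{if $\psi$ is convex},
\label{eq:stronga}\\
\En_\Psi(g)&\ge\En_\Psi(f)+\Rem_\Psi(f),&&\text{if $\psi$ is concave}.
\label{eq:strongb}
\end{align}

\emph{Step 1: the regular case.} Assume that $\Psi$ is smooth, that $\Psi'''\ge0$,
and that $\Psi=0$ on $[0,b]$ for some $b>0$. Assume also that $g$ is the convolution of
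a Gaussian density with a bounded nondecreasing function, and that $\inf g>0$. Then
$s$ and $a$ are smooth on $[0,1]\times I$. Moreover, $v_y(t,y)\to0$ as
$|y|\to\infty$, uniformly in $t\in[0,1]$. So there is a compact set $K\subset I$ such
that $a(t,m)<b$ whenever $m\in I\setminus K$.

Let $H(x)=\frac12x\Psi'(x)-\Psi(x)$, so that
\[
H'(x)=\tfrac12\big(x\Psi''(x)-\Psi'(x)\big),\qquad H''(x)=\tfrac12x\Psi'''(x).
\]
The functions $\kappa=\Psi'(a)/s$ and $mH(a)$ vanish for $m\notin K$, and we extend
them by zero to smooth functions on $[0,1]\times\R$. Define
\[
W(t,m)=\int_0^m(m-k)\kappa(t,k)dk,\qquad \Gamma=\partial_tW+mH(a).
\]
With $a=a(t,m)$, formula \eqref{eq:R} becomes
\[
m\Psi(x)=mR_\Psi(x,a)+\partial_tW+\tfrac12(mx)^2\partial_{mm}W-\Gamma .
\]
Now $M$ is a bounded continuous martingale with $d\langle M\rangle_t=(M_tA_t)^2dt$.
Taking $m=M_t$ and $x=A_t$, we obtain from It\^o's formula
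\begin{equation}\label{eq:verif}
\En_\Psi(f)=\Rem_\Psi(f)+\E W(1,M_1)-W(0,M_0)-\int_0^1\E\,\Gamma(t,M_t)dt .
\end{equation}
The same identity holds for $g$, with the same $W$ and $\Gamma$. Since $M_0=M_0^*$,
and $M_1$ and $M_1^*$ have the same law, subtraction gives
\begin{equation}\label{eq:diff}
\En_\Psi(f)-\En_\Psi(g)-\Rem_\Psi(f)
=\int_0^1\big(\E\,\Gamma(t,M_t^*)-\E\,\Gamma(t,M_t)\big)dt .
\end{equation}

We claim that $\Gamma(t,\cdot)$ is convex. On $I$, equation \eqref{eq:s} yields
\[
\partial_t\kappa=\frac{a\Psi''(a)-\Psi'(a)}{s^2}\,s_t=-H'(a)s_{mm}.
\]
On the other hand, $s_{mm}=2a_m+ma_{mm}$, and so
\[
\partial_{mm}\big(mH(a)\big)=H'(a)s_{mm}+mH''(a)a_m^2 .
\]
The terms containing $s_{mm}$ cancel, which leaves
\begin{equation}\label{eq:key}
\partial_{mm}\Gamma=\tfrac12\,s\,\Psi'''(a)\,a_m^2\ge0 .
\end{equation}
Outside $K$ we have $\partial_{mm}\Gamma=0$, and the claim follows. By Lemma
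\ref{lem:cx}, the right-hand side of \eqref{eq:diff} is nonnegative. This proves
\eqref{eq:stronga} in the regular case.

\emph{Step 2: general $f$ and $\Psi_b(x)=(x-b)_+^2$, with $b>0$.} The Gaussian measure
has no atoms. By Ryff's theorem \cite[Chapter 2, Section 7]{BS}, there is therefore a
Borel map $\xi:\R^d\to\R$ such that $\xi(B_1)$ is standard normal and $f=g\circ\xi$
a.e. Define
\[
g_n(y)=\frac1n+\E g\big(y+B_{1/n}^{(1)}\big),\qquad f_n=g_n\circ\xi,\qquad
F_n=\int\Psi_\beta\,\rho_n(\beta)d\beta,
\]
where $\rho_n$ is a smooth probability density supported in $[b,b+1/n]$. Then
$f_n^*=g_n$, and Step 1 applies to $f_n$ and $F_n$. Writing $Q(x)=x^2$, we have
$0\le F_n\le Q$, and the conclusion of Step 1 reads
\begin{equation}\label{eq:fatou}
\En_Q(f_n)\ge\En_{Q-F_n}(f_n)+\En_{F_n}(g_n)+\Rem_{F_n}(f_n).
\end{equation}

We have $f_n\to f$ and $g_n\to g$, boundedly and a.e. By \eqref{eq:entropy}, the
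left-hand side of \eqref{eq:fatou} tends to $\En_Q(f)=\En_Q(g)<\infty$. For each
$t<1$, the functions $U_n(t,\cdot)$ and $v_n(t,\cdot)$ associated with $f_n$ and $g_n$
converge locally uniformly, together with their gradients. Since $v(t,\cdot)$ is
strictly increasing, it follows that $a_n(t,m_n)\to a(t,m)>0$ whenever
$m_n\to m\in I$. Also, $F_n\to\Psi_b$ and $F_n'\to\Psi_b'$ locally uniformly. Thus the
three nonnegative integrands on the right of \eqref{eq:fatou} converge pointwise, and
Fatou's lemma gives
\[
\En_Q(f)=\En_Q(g)\ge\En_{Q-\Psi_b}(f)+\En_{\Psi_b}(g)+\Rem_{\Psi_b}(f).
\]
All terms are finite, so we can rewrite this in the two forms
\begin{equation}\label{eq:rays}
\En_{\Psi_b}(f)\ge\En_{\Psi_b}(g)+\Rem_{\Psi_b}(f),\qquad
\En_{Q-\Psi_b}(g)\ge\En_{Q-\Psi_b}(f)+\Rem_{\Psi_b}(f).
\end{equation}

\emph{Step 3: general $\Psi$.} If $\psi$ is convex, there are $c\ge0$ and a positive
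measure $\nu$ on $(0,\infty)$ such that $\psi(x)=2cx+2\int(x-b)_+\nu(db)$. Since
$R_Q=0$, this gives
\[
\Psi=cQ+\int\Psi_b\,\nu(db),\qquad R_\Psi=\int R_{\Psi_b}\,\nu(db).
\]
If $\psi$ is concave, we have instead $\psi(x)=2cx+2\int\min(x,b)\nu(db)$, and
\[
\Psi=cQ+\int(Q-\Psi_b)\,\nu(db),\qquad R_\Psi=-\int R_{\Psi_b}\,\nu(db).
\]
We integrate the corresponding inequality in \eqref{eq:rays} against $\nu$ and add
$c\,\En_Q(f)=c\,\En_Q(g)$. Tonelli's theorem gives \eqref{eq:stronga} and
\eqref{eq:strongb}, and hence \textbf{a)} and \textbf{b)}.

\emph{Step 4: equality.} The condition in \textbf{c)} is sufficient by rotation
invariance. Conversely, equality of the two finite energies forces $\Rem_\Psi(f)=0$.
By strictness and continuity, $|\nabla U|=s(t,U)$ on $[0,1)\times\R^d$. Since
$U(0,0)=v(0,0)$, at the origin this says that
\[
\big|\E\big(B_1f(B_1)\big)\big|=v_y(0,0)=\E\big(B_1^{(1)}g(B_1^{(1)})\big)>0 .
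\]
Let $e$ be the direction of $\E(B_1f(B_1))$ and let $Z=e\cdot B_1$. Then
\begin{equation}\label{eq:HL}
0=\E\big(Zg(Z)\big)-\E\big(Zf(B_1)\big)
=\int_0^\infty\E\Big(Z\big(\1_{\{g(Z)>k\}}-\1_{\{f(B_1)>k\}}\big)\Big)dk .
\end{equation}
For each $k$ the two events have the same probability. Let $\Delta_k$ be their
symmetric difference, which is null if this probability is $0$ or $1$. Otherwise the
first event is a.s.\ of the form $\{Z>z_k\}$, and the integrand equals
$\E(|Z-z_k|\1_{\Delta_k})$. Therefore $P(\Delta_k)=0$ for almost every $k$, which
means that $f(B_1)=g(Z)$ a.s.
\end{proof}

Given a binary terminal signal $L$, we denote by $L^*$ a binary signal with
$P(L^*=1\mid\mathcal F_T)=f_1^*(B_T^{(1)})$. If $L=\1_C(B_T)$, then $L^*$ is the
\emph{threshold signal} $\1_{\{B_T^{(1)}>z\}}$ that has the same law as $L$.

\begin{cor}\label{cor:value}
Let $L$ be a terminal signal and let the marginal cost $\phi$ be concave. Then
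\[
V(L)\ge\sum_\ell\En_\Psi(f_\ell^*),
\]
and, if $L$ is binary, $V(L)\ge V(L^*)$. If $\phi$ is convex, both inequalities are
reversed. If $\phi$ is strictly concave or strictly convex, $L$ is binary and
$V(L)=V(L^*)<\infty$, then $f_1(x)=f_1^*(e\cdot x)$ a.e.\ for some unit vector $e$.
\end{cor}

\begin{proof}
The inverse of an increasing concave function is convex, and conversely. So we can
apply Theorem \ref{thm:main} to each term of \eqref{eq:sum}. In the binary case,
$f_0^*(y)=1-f_1^*(-y)$ a.e., whence $\En_\Psi(f_0^*)+\En_\Psi(f_1^*)=V(L^*)$.
\end{proof}

\begin{rmk}\label{rmk:fixed}
The argument of Step 4 shows that $|\nabla U(0,0)|<v_y(0,0)$ unless $f$ is a rotation
of $f^*$. For any other $f$, and strictly increasing $\Psi$, the quantity
$\E(M_t\Psi(A_t))$ is thus \emph{smaller} than that of $f^*$ for $t$ near zero. The
lower bound in \textbf{a)} appears only after integration in time.
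\end{rmk}

\section{A converse to the rearrangement theorem}\label{sec:conv}

In this section we prove that, for $d\ge2$, the assumptions on $\phi$ in Corollary
\ref{cor:value} cannot be weakened. We perturb a monotone function in a transversal
direction without changing its distribution, and compute the second variation of the
energy.

Let $N$ be the standard normal distribution function. Let $S:[0,1]\to[0,1]$ be the
continuous map that is the identity outside $[\frac14,\frac34]$ and has slopes
$3,-3,3$ on the three thirds of this interval. It preserves Lebesgue measure. Hence
$h=N^{-1}\circ S\circ N$ is Lipschitz, is not affine, and preserves the standard
normal law. For $T=1$ put
\[
\eta_t=\E\big(h(B_1^{(2)})\mid\mathcal F_t\big),\qquad \delta(t)=t-\E\eta_t^2 .
\]
The Hermite expansion of $h$ gives $\E\eta_t^2=\sum_{k\ge1}h_k^2t^k$, with
$\sum_{k\ge1}h_k^2=1$ and $h_1^2<1$. Therefore $\delta(0)=\delta(1)=0$, and $\delta>0$
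on $(0,1)$.

Fix $0<c_1<c_2$ and define, for $0<\eps<1$,
\[
g(y)=e^{c_1y}+e^{c_2y},\qquad
\xi_\eps(x)=\sqrt{1-\eps^2}\,x_1+\eps h(x_2),\qquad f_\eps=g\circ\xi_\eps .
\]
Since $\xi_\eps(B_1)$ is standard normal, $f_\eps^*=g$. Let
$v(t,y)=\sum_{i=1}^2e^{c_iy+c_i^2(1-t)/2}$ and $w=v_y/v$. Note that $c_1<w<c_2$ and
$w_y>0$.

\begin{lemma}\label{lem:second}
Let $T=1$ and let $\Psi\ge0$ be continuous on $[0,\infty)$ and smooth on
$(0,\infty)$. As $\eps\downarrow0$,
\begin{equation}\label{eq:second}
\En_\Psi(f_\eps)-\En_\Psi(g)=\frac{\eps^2}4\int_0^1\delta(t)\,
\E\Big(\big(v\,w\,\Psi'''(w)\,w_y^2\big)(t,B_t^{(1)})\Big)dt+O(\eps^3).
\end{equation}
\end{lemma}

\begin{proof}
Set
\begin{align*}
Y_t&=\sqrt{1-\eps^2}\,B_t^{(1)}+\eps\eta_t,&
\beta_t&=\E\big(h'(B_1^{(2)})\mid\mathcal F_t\big),\\
D_t&=h(B_1^{(2)})-\eta_t,&
\zeta_t&=\E(D_t^2\mid\mathcal F_t)-(1-t).
\end{align*}
The processes $\beta$ and $\zeta$ are bounded, and $d\eta_t=\beta_tdB_t^{(2)}$. In
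consequence,
\begin{equation}\label{eq:moments}
\E\zeta_t=\delta(t),\qquad \E\beta_t^2-1=-\delta'(t).
\end{equation}
We have $\E(D_t\mid\mathcal F_t)=0$ and $|D_t|\le C(1+|B_1^{(2)}-B_t^{(2)}|)$. Hence,
for $c\in\{c_1,c_2\}$ and uniformly in $(t,\omega)$,
\begin{align*}
\E\big(e^{c\xi_\eps(B_1)}\mid\mathcal F_t\big)
&=e^{cY_t+c^2(1-t)/2}\big(1+\tfrac12\eps^2c^2\zeta_t+O(\eps^3)\big),\\
\E\big(h'(B_1^{(2)})e^{c\xi_\eps(B_1)}\mid\mathcal F_t\big)
&=e^{cY_t+c^2(1-t)/2}\big(\beta_t+O(\eps)\big).
\end{align*}
Let $U$ be associated with $f_\eps$. Evaluating $U$ at $(t,B_t)$ and $v$ at
$(t,Y_t)$, we obtain
\begin{align*}
U&=v+\tfrac12\eps^2\zeta_tv_{yy}+O(\eps^3v),\\
\partial_1U&=v_y+\tfrac12\eps^2(\zeta_tv_{yyy}-v_y)+O(\eps^3v),\\
\partial_2U&=\eps\beta_tv_y+O(\eps^2v).
\end{align*}
Since $v_y\ge c_1v$, it follows that
\[
|\nabla U|=v_y+\tfrac12\eps^2\big(\zeta_tv_{yyy}+(\beta_t^2-1)v_y\big)+O(\eps^3v).
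\]

The function $\Lambda(m,p)=m\Psi(p/m)$ is smooth and homogeneous of degree one on
$(0,\infty)^2$. For $F=\Lambda(v,v_y)=v\Psi(w)$, the chain rule gives
\[
F_{yy}=\Lambda_mv_{yy}+\Lambda_pv_{yyy}+v\Psi''(w)w_y^2 .
\]
A Taylor expansion of $\Lambda$ at $(v,v_y)$ therefore yields
\begin{equation}\label{eq:expand}
\Lambda(U,|\nabla U|)=F+\frac{\eps^2}2
\Big(\zeta_t\big(F_{yy}-v\Psi''(w)w_y^2\big)+(\beta_t^2-1)\,v\,w\Psi'(w)\Big)
+O(\eps^3v).
\end{equation}

Each function of $(t,y)$ in this formula, and each of its $y$-derivatives, is bounded
by a multiple of $v$. Also, $B_t^{(1)}$ and $\eta_t$ have all exponential moments,
uniformly in $t$. So we may expand around $Y_t=B_t^{(1)}$ under the expectation, with
errors that are uniform in $t$. The variable $\eta_t$ is centered and independent of
$B_t^{(1)}$, and $\E(B_t^{(1)}F_y(t,B_t^{(1)}))=t\,\E F_{yy}(t,B_t^{(1)})$. Thus
\[
\E F(t,Y_t)=\E F(t,B_t^{(1)})-\frac{\eps^2}2\delta(t)\,\E F_{yy}(t,B_t^{(1)})
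+O(\eps^3).
\]
In the second term of \eqref{eq:expand} we replace $Y_t$ by $B_t^{(1)}$, which is
independent of $(\zeta_t,\beta_t)$, and use \eqref{eq:moments}. The terms with
$F_{yy}$ cancel. With all functions now evaluated at $(t,B_t^{(1)})$, we get
\[
\En_\Psi(f_\eps)-\En_\Psi(g)=-\frac{\eps^2}2\int_0^1
\Big(\delta(t)\E\big(v\Psi''(w)w_y^2\big)+\delta'(t)\E\big(v\,w\Psi'(w)\big)\Big)dt
+O(\eps^3).
\]
Finally, $(\partial_t+\frac12\partial_{yy})(v\chi(w))=\frac12v\chi''(w)w_y^2$ for any
smooth $\chi$. For $\chi(x)=x\Psi'(x)$, this gives
\[
\frac d{dt}\E\big(v\,w\Psi'(w)\big)
=\E\Big(v\big(\Psi''(w)+\tfrac12w\Psi'''(w)\big)w_y^2\Big).
\]
An integration by parts, using $\delta(0)=\delta(1)=0$, proves \eqref{eq:second}.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $d\ge2$ and assume $(\mathbf H)$. The inequality $V(L)\ge V(L^*)$ holds for every
$T>0$ and every binary terminal signal $L$ if and only if $\phi$ is concave. The
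reverse inequality holds for every $T>0$ and every such $L$ if and only if $\phi$ is
convex.
\end{theorem}

\begin{proof}
Sufficiency is contained in Corollary \ref{cor:value}. Suppose that
$V(L)\ge V(L^*)$ always holds. We first show that, for every horizon,
\begin{equation}\label{eq:onesided}
\En_\Psi(f)\ge\En_\Psi(f^*)\quad
\text{whenever $\log f$ and $\log f^*$ are Lipschitz}.
\end{equation}
If such an $f$ is bounded, then $f$ and $f^*$ are Lipschitz. For small $c>0$, the
binary signal with $f_1=cf$ has value $c\,\En_\Psi(f)+\En_\Psi(1-cf)$. The process $A$
associated with $1-cf$ is bounded by $Cc$. Since $\psi(0)=0$, we get
$\En_\Psi(1-cf)\le T\Psi(Cc)=o(c)$. The same holds for $f^*$. Dividing by $c$ and
letting $c\downarrow0$ gives \eqref{eq:onesided}. If $f$ is unbounded, we apply this
to $f\wedge n$, whose rearrangement is $f^*\wedge n$. The processes $A$ are bounded by
the Lipschitz constants of $\log f$ and $\log f^*$, so dominated convergence allows us
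to let $n\to\infty$.

By \eqref{eq:scaling}, inequality \eqref{eq:onesided} holds at horizon $1$ for every
function $\Psi(\lambda\,\cdot)$ with $\lambda>0$. Hence it holds for
\[
\bar\Psi(x)=\int\Psi(\lambda x)\rho(\lambda)d\lambda,
\]
where $\rho$ is a smooth probability density with compact support in $(0,\infty)$. The
function $\bar\Psi$ is smooth on $(0,\infty)$. If $\bar\Psi'''$ were negative on some
interval $[c_1,c_2]\subset(0,\infty)$, Lemma \ref{lem:second} would give
$\En_{\bar\Psi}(f_\eps)<\En_{\bar\Psi}(f_\eps^*)$ for small $\eps$. This is impossible,
because $\log f_\eps$ and $\log g$ are Lipschitz. So $\bar\Psi'$ is convex. Letting the
support of $\rho$ shrink to $\{1\}$, we conclude that $\psi$ is convex, that is, $\phi$
is concave. The second assertion is proved in the same way, with the inequalities
reversed.
\end{proof}

The perturbation uses a second coordinate, and we make no claim of necessity for
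$d=1$.

\section{Application to signals without noise}\label{sec:app}

We return to an arbitrary dimension $d\ge1$. A signal is called \emph{cylindrical} if
it is a Borel function of $B_{t_1},\dots,B_{t_n}$, for some $0<t_1<\dots<t_n\le T$,
and is not a.s.\ constant. Theorem \ref{thm:main} reduces lower bounds for these
signals to an elementary computation for a half-line.

\begin{lemma}\label{lem:half}
Assume $(\mathbf H)$. For any $T>0$ and $z\in\R$, the energy
$\En_\Psi(\1_{(z,\infty)})$ is finite if and only if
\begin{equation}\label{eq:test}
\int_1^\infty\frac{du}{\phi(u)^2}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Psi(x)=\int_0^\infty(x-\phi(u))_+du$, and
$\int_1^\infty(x-c)_+x^{-4}dx=1/(6c^2)$ for $c\ge1$. So \eqref{eq:test} is equivalent
to $\int_1^\infty\Psi(x)x^{-4}dx<\infty$. This condition is not affected by
\eqref{eq:scaling}, and we take $T=1$.

Write $r=1-t$, $Y=(B_t^{(1)}-z)/\sqrt r$ and $\lambda=N'/N$. Then $M_t=N(Y)$ and
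$A_t=\lambda(Y)/\sqrt r$, so that
\begin{equation}\label{eq:half}
\En_\Psi(\1_{(z,\infty)})=\int_\R N(y)\int_0^1
\Psi\!\left(\frac{\lambda(y)}{\sqrt r}\right)p_r(y)\,dr\,dy,\qquad
p_r(y)=\sqrt{\frac r{1-r}}\,N'\!\left(\frac{z+y\sqrt r}{\sqrt{1-r}}\right).
\end{equation}
For $l>0$, put
\[
k(l)=\int_0^{1/2}\Psi\!\left(\frac l{\sqrt r}\right)\sqrt r\,dr
=2l^3\int_{\sqrt2\,l}^\infty\frac{\Psi(x)}{x^4}dx .
\]
If \eqref{eq:test} fails, then $k\equiv\infty$. Since $p_r(y)\ge c\sqrt r$ for
$|y|\le1$ and $r\le1/2$, with $c>0$, the energy is infinite.

If \eqref{eq:test} holds, then $k(l)\le C(l+l^3)$, because $\Psi(x)\le\Psi(1)x$ on
$[0,1]$. Moreover, $p_r(y)\le\sqrt{r/(1-r)}$ and $\Psi(l/\sqrt r)$ decreases in $r$.
So the inner integral in \eqref{eq:half} is at most $Ck(\lambda(y))$. The energy is
then bounded by $C\int_\R N'(y)(1+\lambda(y)^2)dy$, which is finite since
$\lambda(y)\le C(1+|y|)$.
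\end{proof}

\begin{theorem}\label{thm:cyl}
Assume $(\mathbf H)$ and let $\phi$ be concave. If \eqref{eq:test} holds, every
threshold signal has finite value. If \eqref{eq:test} fails, then $V(L)=\infty$ for
every cylindrical signal $L$.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:sum} and Lemma \ref{lem:half}. For the
second, the monotonicity of $V$ allows us to assume that $L$ takes the values $0$ and
$1$. Let $M_t=\E(L\mid\mathcal F_t)$ and $t_0=0$, and let $j\ge1$ be the first index
such that $M_{t_j}\in\{0,1\}$ a.s. Then $L=M_{t_j}$ a.s., and this is a function of
$B_{t_1},\dots,B_{t_j}$.

Conditionally on $\mathcal F_{t_{j-1}}$, we can thus write
$L=\1_C(B_{t_j}-B_{t_{j-1}})$, where the Borel set $C$ depends on
$B_{t_1},\dots,B_{t_{j-1}}$. On $[t_{j-1},t_j]$, the process $M$ is the martingale
associated with $\1_C$ for the horizon $t_j-t_{j-1}$. By the choice of $j$, the event
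$\{0<M_{t_{j-1}}<1\}$ has positive probability. On this event,
$(\1_C)^*=\1_{(z,\infty)}$ for some finite $z$, and Theorem
\ref{thm:main}.\textbf{a)} and Lemma \ref{lem:half} give $\En_\Psi(\1_C)=\infty$.
Therefore the term $\ell=1$ in \eqref{eq:split} is infinite for $F=\Psi$, and
$V(L)=\infty$ by \eqref{eq:V}.
\end{proof}

\begin{example}[Power costs]\label{ex:power}
Let $L$ be any cylindrical signal with finitely many values. Then $B$ is a
$\mathbf G$-semimartingale, and Theorem \ref{thm:cyl} with $\phi(u)=\sqrt u$ shows that
\begin{equation}\label{eq:L3}
\E\int_0^T|\alpha_t|^2dt<\infty\qquad\text{and}\qquad
\E\int_0^T|\alpha_t|^3dt=\infty .
\end{equation}
Consider the cost $\Phi(x)=cx^p$, with $c>0$ and $p>1$. Up to constants,
$\Psi(x)=x^{p/(p-1)}$ and $|\hat u|=|\alpha|^{1/(p-1)}$. From Proposition
\ref{prop:value} and \eqref{eq:L3} we draw three conclusions.
\begin{itemize}
\item[i)] If $p\le3/2$, then $V(L)=\infty$.
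\item[ii)] If $p\le5/3$, there is no optimal control in $\mathcal A_2$.
\item[iii)] For every $p>1$, there is no optimal control in the class of progressively
measurable controls that belong to $L^k$ for all $k\in\mathbb N$.
\end{itemize}
For a threshold signal, Lemma \ref{lem:half} gives $\alpha\in L^q$ for all $q<3$. Its
value is thus finite for $p>3/2$, and it has an optimal control in $\mathcal A_2$ for
$p>5/3$. So the exponents $3$, $3/2$ and $5/3$ are sharp.

The class in iii) is the one in \cite[Definition 3.1]{LPR}. Hence, in our market, the
verification theorem of that paper cannot produce an optimal control for any of these
signals. This is so even for $p=2$, where the value is finite. There is no conflict
with \cite[Theorems 3.2 and 4.5]{LPR}. What fails is the passage from the
semimartingale property to the existence of an optimal control.
\end{example}

\begin{example}[A bit that depends on the whole path]
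Theorem \ref{thm:cyl} does not extend to all $\mathcal F_T$-measurable signals. Take
$d=T=1$ and $m\in(0,1)$, and consider
\[
dM_t=\frac{M_t(1-M_t)}{1-t}\,dB_t,\qquad M_0=m,\qquad t\in[0,1).
\]
This is a time change of the classical filtering equation for an unknown binary
drift. A different time change of it appears in \cite{BZ}. The equation has a unique
strong solution, which stays in $(0,1)$.

The function $k(x)=\sqrt{x(1-x)}$ satisfies $k''=-\frac14k^{-3}$, and $k'k^2$ is
bounded. It\^o's formula gives $\frac d{dt}\E k(M_t)=-\frac18(1-t)^{-2}\E k(M_t)$, that
is,
\[
\E k(M_t)=k(m)\exp\left(-\frac t{8(1-t)}\right).
\]
Consequently, $L=\lim_{t\uparrow1}M_t$ is $\mathcal F_1$-measurable, takes the values
$0$ and $1$, and satisfies $P(L=1\mid\mathcal F_t)=M_t$. Its information drift is
$\alpha_t=(L-M_t)/(1-t)$. Since $\E|L-M_t|=2\,\E k(M_t)^2\le\E k(M_t)$, we have, for
every $q\ge1$,
\[
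\E|\alpha_t|^q\le(1-t)^{-q}\exp\left(-\frac t{8(1-t)}\right).
\]
Thus $\alpha$ belongs to $L^q$ for all finite $q$. For every power cost, this signal
has finite value, and $\hat u$ is an optimal control with moments of all orders.
\end{example}

\end{document}
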